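\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{indentfirst}
\theoremstyle{definition}
\newtheorem{property}{Property}[section]

\title{An endpoint proof of the cutting planes for stochastic programming with quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we simplify the proof of Gouvine's cutting planes for the quantile constraint $y \geq Q_k(Ax)$.

Our proof selects a single scenario and, for each variable, compares two lines at the endpoints of an interval.

Applying the result to averages of scenarios gives a stronger family, which also contains Gouvine's inequalities for $y \geq Q_k(x)$. One argument thus covers both families, and yields the generalization left open in the original paper.
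\end{abstract}

\section{Introduction}

In the ROADEF 2020 challenge, maintenance operations on the French power grid have to be scheduled under a finite set of risk scenarios.
Part of the cost of a schedule is a quantile of its risk. This term is not convex, and a mixed-integer solver needs linear lower bounds on it.

Gouvine gave two families of such bounds~(\cite{gouvine}).
The main one, Property 5.1 of that paper, bounds the quantile of a set of linear functions and underlies a constraint generation method.
Its proof splits every product $a_{ij}x_j$ into three terms, distributes a minimum over the resulting sums, and extracts signed factors from the minima. We know of no other proof of the full statement.
The second family, Property 4.1 of that paper, bounds the quantile of the variables themselves, and has a separate proof by sorting.
Related inequalities were developed by Cattaruzza, Labb\'e, Petris, Roland and Schmidt for quantile minimization~(\cite{cattaruzza}), and later for chance constraints~(\cite{cattaruzza-chance}).

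We fix the notation in Section \ref{sec:statement}, and prove the main family in Section \ref{sec:main}.
The only tool is that an affine inequality which holds at both ends of an interval holds in between.
This is the secant bound familiar from global optimization~(\cite{falk,mccormick}).
In Section \ref{sec:polyhedral}, we show that the main family implies a stronger version of itself, from which the second family follows by substitution.
None of our proofs relies on a cited result.

\section{Problem statement}
\label{sec:statement}

Let $A = (a_{ij}) \in \mathbb{R}^{n \times m}$ have one row per scenario and one column per decision, so that $(Ax)_i$ is the risk of $x \in \mathbb{R}^m$ in scenario $i$.
The decisions lie in a box $l \leq x \leq u$. We make no assumption of sign or integrality.

For $1 \leq k \leq n$, let $Q_k(r)$ be the $k^\text{th}$ largest component of $r \in \mathbb{R}^n$, counted with multiplicity.
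Thus $y \geq Q_k(r)$ means that \emph{fewer than $k$ components of $r$ exceed $y$}.
An inequality is \emph{valid} for $y \geq Q_k(Ax)$ if it holds whenever $x$ is in the box and $y \geq Q_k(Ax)$.

A cutting plane is specified by a set $\mathcal{P} \subseteq \{1, \ldots, n\}$ with $\lvert \mathcal{P} \rvert \geq k$, and a vector $\beta \in [0,1]^m$. We write
\[
\underline{a}_j = \min_{i \in \mathcal{P}} a_{ij}, \qquad
\overline{a}_j = \max_{i \in \mathcal{P}} a_{ij}, \qquad
z_j = (1 - \beta_j) l_j + \beta_j u_j \in [l_j, u_j].
\]

\section{Inequalities for constraint generation}
\label{sec:main}

The following is Property 5.1 of \cite{gouvine}, where the dimension of $x$ and $\beta$ is misprinted as $n$.

\begin{property}
\label{prop:main}
For all $\mathcal{P}$ and $\beta$ as above, the inequality
\begin{equation}
\label{eqn-main}
y \geq \min_{i \in \mathcal{P}} (Az)_i + \sum_{j=1}^m f_j(x_j),
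\qquad \text{where } f_j(t) = \underline{a}_j (1 - \beta_j)(t - l_j) + \overline{a}_j \beta_j (t - u_j),
\end{equation}
is valid for $y \geq Q_k(Ax)$.
\end{property}

\begin{proof}
Since $\lvert \mathcal{P} \rvert \geq k$, some $i \in \mathcal{P}$ has $y \geq (Ax)_i$. The affine inequality
\begin{equation}
\label{eqn-lines}
a_{ij}(t - z_j) \geq f_j(t)
\end{equation}
holds at $t = l_j \leq z_j$, where $f_j(t) = \overline{a}_j (t - z_j)$, and at $t = u_j \geq z_j$, where $f_j(t) = \underline{a}_j (t - z_j)$.
It therefore holds at $t = x_j$, and summing over $j$ gives $y \geq (Ax)_i \geq (Az)_i + \sum_j f_j(x_j)$.
\end{proof}

The opening observation, that the quantile is at least the smallest risk in $\mathcal{P}$, is also the first step of \cite{gouvine}.
After it, we have no decomposition of $a_{ij}x_j$ to find and no minimum to manipulate.

The proof also explains the coefficients.
The lines through $(z_j, 0)$ with slopes between $\underline{a}_j$ and $\overline{a}_j$ sweep out a bow tie over $[l_j, u_j]$, and $f_j$ is the line joining its two lower corners.
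In algebraic terms, (\ref{eqn-lines}) is the combination, with weights $1 - \beta_j$ and $\beta_j$, of McCormick's two lower bounds on the product $a_{ij}t$~(\cite{mccormick}).

For binary decisions, take $l = 0$ and $u = 1$.
Given an incumbent $\widetilde{x} \in \{0,1\}^m$, set $\beta = \widetilde{x}$ and let $\mathcal{P}$ index $k$ largest components of $A\widetilde{x}$.
Then $z = \widetilde{x}$, and we recover the cut used for constraint generation in \cite{gouvine}:
\begin{equation}
y \geq Q_k(A\widetilde{x}) + \sum_{j:\, \widetilde{x}_j = 0} \underline{a}_j x_j - \sum_{j:\, \widetilde{x}_j = 1} \overline{a}_j (1 - x_j).
\end{equation}
Taking $\beta = 0$ and any $\mathcal{P}$ instead gives the subset constraint $y \geq \sum_j \underline{a}_j x_j$.

\section{Polyhedral analysis}
\label{sec:polyhedral}

Section 7 of \cite{gouvine} observes that the two families overlap when $\lvert \mathcal{P} \rvert = k$, and leaves open a generalization covering larger sets.
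For such sets, our proof uses one scenario of risk at most $y$, although at least
\[
s = \lvert \mathcal{P} \rvert - k + 1
\]
are available. We can use their mean instead.
We claim no novelty for averaging over scenarios: to our recollection it appears in the inequalities of \cite{cattaruzza} for non-negative variables, and we credit the case $l = 0$, $\beta = 0$ below to that work.

For $r \in \mathbb{R}^n$, let $\mu^-(r)$ be the mean of the $s$ smallest of the values $r_i$, $i \in \mathcal{P}$, and $\mu^+(r)$ the mean of the $s$ largest. Let $A_j$ be column $j$ of $A$.

\begin{property}
\label{prop:mean}
For all $\mathcal{P}$ and $\beta$ as above, the inequality
\begin{equation}
\label{eqn-mean}
y \geq \mu^-(Az) + \sum_{j=1}^m \mu^-(A_j)(1 - \beta_j)(x_j - l_j) + \sum_{j=1}^m \mu^+(A_j)\beta_j(x_j - u_j)
\end{equation}
is valid for $y \geq Q_k(Ax)$.
\end{property}

\begin{proof}
Let $B$ have one row for each of the $N$ subsets of $\mathcal{P}$ of size $s$, equal to the mean of the corresponding rows of $A$.
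At least $s$ indices $i \in \mathcal{P}$ have $(Ax)_i \leq y$, so some component of $Bx$ is at most $y$. In other words, $y \geq Q_N(Bx)$.
Apply Property \ref{prop:main} to $B$ and the set of all its rows.
The smallest entry of $Bz$ is $\mu^-(Az)$, and the extreme entries of column $j$ of $B$ are $\mu^-(A_j)$ and $\mu^+(A_j)$, which gives (\ref{eqn-mean}).
\end{proof}

The matrix $B$ is never built in practice: the coefficients come from sorting $m + 1$ lists of $\lvert \mathcal{P} \rvert$ numbers.
As a mean lies between the minimum and the maximum, (\ref{eqn-mean}) implies (\ref{eqn-main}) on the box.
It also contains the second family of \cite{gouvine}.

\begin{property}
\label{prop:box}
Let $x \in \mathbb{R}^n$ range over the box $0 \leq x \leq u$. For $\lvert \mathcal{P} \rvert \geq k$ and $U > 0$, the inequality
\begin{equation}
\label{eqn-box}
y \geq \frac{U}{\lvert \mathcal{P} \rvert - k + 1} \left( \sum_{i \in \mathcal{P}} \frac{x_i}{\max(U, u_i)} - k + 1 \right)
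\end{equation}
is valid for $y \geq Q_k(x)$.
\end{property}

\begin{proof}
Set $w_i = x_i / \max(U, u_i) \in [0,1]$. Then $Uw \leq x$, so $y \geq Q_k(Uw)$.
Apply (\ref{eqn-mean}) to $w$ on the unit cube, with $A = UI$ and $\beta = 1$.
Here $\mu^-(Az) = U$, while $\mu^+(A_j)$ is $U/s$ for $j \in \mathcal{P}$ and $0$ otherwise. Hence
\[
y \geq U + \frac{U}{s} \sum_{j \in \mathcal{P}} (w_j - 1) = \frac{U}{s} \left( \sum_{j \in \mathcal{P}} w_j - k + 1 \right). \qedhere
\]
\end{proof}

The statement in \cite{gouvine} allows any real $U$, but nothing is lost by taking $U > 0$.
Assume that the denominators are non-zero.
If $U = 0$, or if $U < 0$ and $k = 1$, then (\ref{eqn-box}) follows from $y \geq 0$.
If $U < 0$ and $k \geq 2$, it fails at $x = 0$, $y = 0$.

Averaging can be strictly stronger than the whole family (\ref{eqn-main}) for a given matrix.
Take $A = I$, $n = 3$ and $k = 2$ on the unit cube.
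At $x = (\frac12, \frac12, \frac12)$, inequality (\ref{eqn-box}) with $U = 1$ and $\mathcal{P} = \{1,2,3\}$ gives $y \geq \frac14$.
In any inequality (\ref{eqn-main}), the set $\mathcal{P}$ contains two indices, say $1$ and $2$.
Since (\ref{eqn-lines}) holds on $[0,1]$ for every $i \in \mathcal{P}$, the right-hand side of (\ref{eqn-main}) is at most $\min(x_1, x_2)$ on the cube.
It is thus non-positive at $(0, 1, \frac12)$ and $(1, 0, \frac12)$, and hence at their midpoint $(\frac12, \frac12, \frac12)$.

\section{Further work}

We have only considered validity, and have not revisited the separation results or the experiments of \cite{gouvine}.
In particular, we have not tested whether (\ref{eqn-mean}) improves the bounds on the challenge instances.
It coincides with (\ref{eqn-main}) when $\lvert \mathcal{P} \rvert = k$, so such a test would need a heuristic for choosing larger sets of scenarios.

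\section{Conclusion}

We proved Gouvine's cutting planes for $y \geq Q_k(Ax)$ by checking an inequality in one variable at two points.
The original proof was already short. The present one removes its algebraic decomposition and identifies each term $f_j$ as a secant.
The inequalities for $y \geq Q_k(x)$ then follow from the same result, applied to averaged scenarios.

\end{document}
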